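\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\def\mR{{\mathbb R}}\def\mE{{\mathbb E}}\def\mP{{\mathbb P}}\def\cL{{\mathcal L}}
\def\y{{\bf y}}\def\e{{\bf e}}\def\w{{\bf w}}\def\Z{\bar Z}
\def\bM{{\bf M}}\def\bN{{\bf N}}\def\bR{{\bf R}}\def\bS{{\bf S}}\def\bH{{\bf H}}
\def\bG{{\bf G}}\def\bJ{{\bf J}}\def\bU{{\bf U}}\def\bV{{\bf V}}\def\bD{{\bf D}}
\def\bY{{\bf Y}}\def\bT{{\bf T}}\def\bZ{{\bf Z}}
\def\se{{\sf e}}\def\sff{{\sf f}}
\newcommand{\step}[1]{\medskip\noindent\underline{\textbf{\emph{#1}}}\ }

\begin{document}

\title{Ridge interpolators in factor regression models with \emph{arbitrary} factors -- finite-sample risk analysis}
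\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace{.1in}

We study the minimum norm interpolator, ridge regression and least squares in factor regression models (FRM). Stojnic determined their limiting \emph{excess prediction risk} for independent Gaussian factor vectors in proportional dimensions. We remove the statistical model for the factors. Factors, loadings and responses may be any deterministic arrays, and the idiosyncratic noise may be correlated across both features and samples. For Gaussian noise we prove an explicit risk formula with a finite-sample \emph{relative} error bound. The bound has absolute constants and involves only two scalars that are read off the formula itself. For proportional dimensions and well-conditioned noise, away from the interpolation threshold, the error has the optimal order $m^{-1/2}$ in the sample size $m$. This rate persists for non-Gaussian noise with $4+\epsilon$ moments. The Gaussian factor formulas follow as a special case. In the uncorrelated FRM we also give a necessary and sufficient condition on the factors for the interpolator to obey them.

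\vspace{.15in}\noindent{\bf Index Terms: Factor regression; Arbitrary factors; Interpolators; Ridge estimators; Universality.}

\section{Introduction}

Predictors that fit their training data exactly can still generalize, and their risk need not be monotone in the number of parameters \cite{BHMM19}. Much of what is known precisely about this comes from the linear regression model (LRM). There the risks of ridge regression and of the minimum norm interpolator have exact high-dimensional limits \cite{DW18,HMRT22}.

In many data sets the covariates and the response are instead driven by common hidden variables, which leads to the factor regression model (FRM). Risk bounds for interpolation in this model were proved in \cite{BSMW22}. Stojnic \cite{Sto24} then found the exact limiting risk, allowing the number of factors to be proportional to the sample size.

That analysis takes the factor vectors to be independent and Gaussian. Since factors are not observed, this assumption is hard to check, and it rules out trends, unit roots, changing volatility, clusters and heavy tails. It also affects the answer: with many factors, two factor distributions with the same covariance can give very different risks (Section \ref{sec:uncorr}).

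In this paper we compute the risk for \emph{each} factor matrix. The only randomness we use is that of the idiosyncratic noise.

\section{Factor regression with arbitrary factors --- mathematical setup}

We observe covariates $X\in\mR^{m\times n}$ and responses $\y\in\mR^m$ given by
\begin{equation}\label{eq:model}
X=\Z L+\bar E,\qquad \y=\y_0+\bar E\theta,\qquad \bar E=T^{1/2}E\Sigma^{1/2}.
\end{equation}
Here $\Z\in\mR^{m\times k}$ holds the factors and $L\in\mR^{k\times n}$ the loadings. The positive definite matrices $T$ and $\Sigma$ describe the serial and cross-sectional correlations of the noise $\bar E$. The pure FRM of \cite{Sto24} has $T=I$, $\theta=0$ and $\y_0=\Z\bar\beta+\e$, with response noise $\e$. We allow any $\y_0\in\mR^m$ and $\theta\in\mR^n$.

\subsection{FRM prediction}

A test point has covariates $L^Tz+\bar e$ and noiseless response $z^T\bar\beta+\bar e^T\theta$, where $\mE zz^T=\Sigma_{\Z}$, $\mE\bar e\bar e^T=\Sigma$ and $\mE z\bar e^T=0$. The excess risk of an estimator $\hat\beta$ is therefore
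\begin{equation}\label{eq:risk}
R=\|\Sigma_{\Z}^{1/2}(L\hat\beta-\bar\beta)\|^2+\|\Sigma^{1/2}(\hat\beta-\theta)\|^2 .
\end{equation}
For $\theta=0$ this is the quantity studied in \cite{Sto24}. Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{Key problem features}

\subsubsection{Dimensions and statistics}

The integers $m,n,k$ are arbitrary, and $N=m+n$. The entries of $E$ are independent, with mean zero and variance one. Everything else is deterministic. A random pair $(\Z,\y_0)$ independent of $E$ is covered by conditioning, whatever its law.

\subsubsection{Estimators}

For $\lambda>0$, the ridge estimator minimizes $\lambda\|\beta\|^2+\frac1m\|\y-X\beta\|^2$. For $\lambda=0$ and $m<n$ we take the minimum norm interpolator $X^T(XX^T)^{-1}\y$, called GLS in \cite{Sto24}. For $\lambda=0$ and $m>n$ we take least squares (LS). We write $\hat\beta$ in all three cases.

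\subsection{Related literature and our contributions}

For the LRM, the limits of \cite{DW18,HMRT22} have been sharpened to dimension-free relative error bounds by Cheng and Montanari \cite{CM24} and by Misiakiewicz and Saeed \cite{MS24}. Stark and D\"ornemann \cite{SD26} obtain quantitative approximations under four moments. Correlated or heterogeneous Gaussian samples are treated in \cite{AZP24,HYLA26}. These works place a distributional assumption on the whole design. In an FRM this is an assumption on the factors.

Two works on deterministic signals are closest to ours. Kausik, Srivastava and Sonthalia \cite{KSS23} compute the expected ridgeless test error for deterministic latent data. They require a fixed rank, a well-conditioned signal of limited size, and rotationally bi-invariant noise. Hachem, Loubaton, Najim and Vallet \cite{HLNV13}, continuing \cite{DS07,HLN07}, approximate bilinear forms of a single resolvent for a deterministic matrix plus noise with a separable variance profile. They require proportional dimensions and a signal whose norm is at most of the order of the noise, and their bound degenerates at $\lambda=0$. Our equations (\ref{eq:fix}) are their canonical equations.

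We prove the following.
\begin{itemize}
\item Theorem \ref{thm:main} gives the risk, and every other squared-error loss, of all three estimators for Gaussian $E$. Its constants are absolute, so it is uniform in the dimensions, the rank and strength of the factors, the two covariances and $\lambda\ge0$.
\item Theorem \ref{thm:univ} extends the formula to noise with $4+\epsilon$ moments. Corollary \ref{cor:prop} shows that both theorems give relative error of order $m^{-1/2}$ in the proportional regime.
\item Corollary \ref{cor:gauss} recovers the risk formulas of \cite[Theorems 2 and 4]{Sto24}. Theorem \ref{thm:iff} determines exactly which factor sequences obey the Gaussian GLS formulas in the uncorrelated model.
\end{itemize}

Several ideas are borrowed. Describing an estimator by a Gaussian surrogate is standard for centered designs; see \cite{CM24}. Our interpolation is the characteristic flow of random matrix theory \cite{vSW19}, used for products of resolvents in \cite{CES24} and for sample covariance matrices in \cite{MM26}. Counting eigenvalues along a deformation follows the idea of exact separation \cite{BS99}. The non-Gaussian step uses the interpolation of \cite{KY17} and a theorem of \cite{BvH24}. The two steps that make the result uniform in the factors are the encoding of the whole problem in one $4\times4$ Riccati equation, and the use of two shifted flows to turn a crude resolvent bound into one of the right order.

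\section{Precise excess risk analysis}

We treat the three estimators together, first for Gaussian noise and then for general noise.

\subsection{Excess risk under Gaussian noise}\label{sec:gauss}

In this subsection $E$ has standard normal entries, and $C,C_0,C_1,C_2$ are absolute constants. The value of $C$ may change from line to line. The analysis has four steps.

\step{1) Algebraic characterization:}
Choose $a,b\ge0$ with $ab=m\lambda$, taking $a=0<b$ for GLS and $b=0<a$ for LS. The optimality conditions of each estimator are $a\nu+X\hat\beta=\y$ and $X^T\nu=b\hat\beta$, with a dual vector $\nu\in\mR^m$. Set
\[
p=T^{1/2}\nu,\quad q=\Sigma^{1/2}(\hat\beta-\theta),\quad A=aT^{-1},\quad B=b\Sigma^{-1},\quad F=T^{-1/2}\Z L\Sigma^{-1/2}.
\]
The conditions become
\begin{equation}\label{eq:lin}
Hw=r,\qquad H=\begin{pmatrix}A&F+E\\(F+E)^T&-B\end{pmatrix},\quad w=\binom pq,\quad r=\binom{T^{-1/2}(\y_0-\Z L\theta)}{b\Sigma^{-1/2}\theta}.
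\end{equation}
The vector $r$ is deterministic, and we exclude the trivial case $r=0$. A \emph{loss} is a function $\cL(w)=\|\Phi w-\phi\|^2$ with deterministic $\Phi\neq0$ and $\phi$. The risk (\ref{eq:risk}) and $\|\hat\beta\|^2$ are losses. So is the training error $\|\y-X\hat\beta\|^2=a^2\|T^{-1/2}p\|^2$ when $a>0$.

\step{2) Determining the Gaussian surrogate:}
For $\gamma,\delta>0$ let
\begin{equation}\label{eq:M}
M=\begin{pmatrix}A+\delta I&F\\F^T&-B-\gamma I\end{pmatrix}^{-1}=\begin{pmatrix}P&K^T\\K&-Q\end{pmatrix}.
\end{equation}
Thus $P=(A+\delta I+F(B+\gamma I)^{-1}F^T)^{-1}$ and $Q=(B+\gamma I+F^T(A+\delta I)^{-1}F)^{-1}$. We choose $\gamma,\delta$ to solve
\begin{equation}\label{eq:fix}
\gamma=\tr P,\qquad \delta=\tr Q,
\end{equation}
and define
\begin{equation}\label{eq:S}
S=\begin{pmatrix}\|K\|_F^2&\|P\|_F^2\\ \|Q\|_F^2&\|K\|_F^2\end{pmatrix},\qquad \Delta=\det(I-S),\qquad D=\frac2\Delta .
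\end{equation}

\begin{lemma}[Fixed point]\label{lem:fix}
The system (\ref{eq:fix}) has a unique positive solution. At this solution $S$ has spectral radius less than one, and
\begin{gather}
\|M\|\le\max\{\|(A+\delta I)^{-1}\|,\|(B+\gamma I)^{-1}\|\},\qquad \gamma K^TK\preceq P,\label{eq:Mnorm}\\
\tr(AP)-\tr(BQ)=m-n,\label{eq:trace}\\
1\ge\Delta\ge\max\{\pi_1,\pi_2\}^2>0,\qquad \pi_1=\tr(PAP)/\gamma,\quad \pi_2=\tr(QBQ)/\delta.\label{eq:Delta}
\end{gather}
\end{lemma}

\begin{proof}
Let $I_\pm=\diag(I_m,-I_n)$. The symmetric part of $I_\pm M^{-1}$ is $\diag(A+\delta I,B+\gamma I)$, which gives the bound on $\|M\|$. Multiplying this identity by $M$ on both sides gives
\[
P=P(A+\delta I)P+K^T(B+\gamma I)K,\qquad Q=K(A+\delta I)K^T+Q(B+\gamma I)Q .
\]
Hence $\gamma K^TK\preceq P$. At a solution of (\ref{eq:fix}), taking traces gives
\[
1-\|K\|_F^2-\pi_1\ge(\delta/\gamma)\|P\|_F^2,\qquad 1-\|K\|_F^2-\pi_2\ge(\gamma/\delta)\|Q\|_F^2 .
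\]
The product of these inequalities yields (\ref{eq:Delta}). It also shows that the spectral radius $\|K\|_F^2+\|P\|_F\|Q\|_F$ is less than one. Subtracting the traces of $(A+\delta I)P+FK=I_m$ and $F^TK^T+(B+\gamma I)Q=I_n$ gives (\ref{eq:trace}).

If $a,b>0$, Brouwer's theorem on $[0,\tr A^{-1}]\times[0,\tr B^{-1}]$ gives a solution, which is necessarily positive. For GLS, fix $b$ and let $a\downarrow0$. By (\ref{eq:trace}), $(n-m)/\|B\|\le\delta\le\tr B^{-1}$, and also $\gamma\le m/\delta$. A subsequential limit therefore solves (\ref{eq:fix}) with $a=0$. The LS case is symmetric.

For uniqueness, write (\ref{eq:fix}) as $\xi=f(\xi)$, where $\xi=(\gamma,1/\delta)$ and $f=(\tr P,1/\tr Q)$. Each coordinate of $f$ is nondecreasing in its own variable and strictly increasing in the other. For $c>1$, replacing $\xi$ by $c\xi$ turns $P$ and $Q$ into
\[
c\,(cA+\delta I+F(B/c+\gamma I)^{-1}F^T)^{-1}\preceq cP,\qquad c^{-1}(B/c+\gamma I+F^T(cA+\delta I)^{-1}F)^{-1}\succeq Q/c .
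\]
So $f(c\xi)\le cf(\xi)$, strictly in at least one coordinate since $a+b>0$. Suppose $\xi\ne\xi'$ are solutions, labeled so that $c=\max_l\xi'_l/\xi_l>1$. Then $\xi'=f(\xi')\le f(c\xi)\le c\xi$, strictly in one coordinate. Strict monotonicity makes the inequality strict in the other coordinate too, contradicting the choice of $c$.
\end{proof}

With independent standard normal vectors ${\bf g}\in\mR^m$ and ${\bf h}\in\mR^n$, define the surrogate $\tilde w$ by
\begin{equation}\label{eq:sur}
w^\circ=\binom{p^\circ}{q^\circ}=Mr,\qquad \binom{t^2}{s^2}=(I-S)^{-1}\binom{\|p^\circ\|^2}{\|q^\circ\|^2},\qquad \tilde w=\binom{\tilde p}{\tilde q}=w^\circ+M\binom{s{\bf g}}{t{\bf h}}.
\end{equation}
Here $s,t>0$, and the middle equation says that $t^2=\mE\|\tilde p\|^2$ and $s^2=\mE\|\tilde q\|^2$. Our prediction for a loss, and the associated small parameter, are
\begin{equation}\label{eq:eta}
\bar\cL=\mE\cL(\tilde w),\qquad \eta^2=\max\left\{\frac{\|\Cov\tilde p\|}{t^2},\ \frac{\|\Cov\tilde q\|}{s^2},\ \frac{\|\Cov(\Phi\tilde w)\|}{\bar\cL}\right\}\le1 .
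\end{equation}
Thus $\eta$ is the relative fluctuation bound that Gaussian concentration gives for the surrogate. The arguments below remain valid if $\eta$ is replaced by any larger number not exceeding one.

Replacing $(a,b)$ by $(ca,b/c)$ changes $(\gamma,\delta,P,K,Q)$ into $(\gamma/c,c\delta,P/c,K,cQ)$. It divides $p,\tilde p,t$ by $c$ and preserves $q,\tilde q,s,\Delta$. Once the loss is written in the new variables, $\bar\cL$ and $\eta$ are preserved as well. We choose $c$ so that $s=t$, and then rescale $r$ and the loss so that
\begin{equation}\label{eq:norm}
s=t=\bar\cL=1 .
\end{equation}
Now $\Cov\tilde w=M^2$, the row sums of $S$ are at most one, and
\begin{equation}\label{eq:normbd}
\|M\|\le\sqrt2\eta,\quad \|\Phi M\|\le\eta,\quad \|p^\circ\|,\|q^\circ\|\le1,\quad \|\Phi w^\circ-\phi\|^2+\|\Phi M\|_F^2=1 .
\end{equation}

\step{3) Handling the comparison with the surrogate:}
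We first put all the data into one symmetric matrix. Replacing $[\Phi\ \phi]$ by the square root of its Gram matrix, we may assume that $\Phi$ has $N+1$ rows. Work in $\mR^m\oplus\mR^n\oplus\mR^{N+1}\oplus\mR$, with coordinate projections $\Pi_1,\dots,\Pi_4$. Let $\se_i$ and $\sff_j$ be the standard bases of the first two summands. Set $\bU_{ij}=\se_i\sff_j^T+\sff_j\se_i^T$ and $\bG(E)=\sum_{ij}E_{ij}\bU_{ij}$. For symmetric $\bY$ define
\[
\Lambda(\bY)=\tr(\Pi_2\bY)\Pi_1+\tr(\Pi_1\bY)\Pi_2,\qquad \bS(\bY)=\big(\|\Pi_l\bY\Pi_{l'}\|_F^2\big)_{l,l'\le4}.
\]
Let
\[
\bM=\begin{pmatrix}M&M\Phi^T&\eta w^\circ\\ \Phi M&\iota I&\eta(\Phi w^\circ-\phi)\\ \eta(w^\circ)^T&\eta(\Phi w^\circ-\phi)^T&\iota\end{pmatrix},\qquad \bS_0=\bS(\bM).
\]
The determinant of $\bM$ is a nonzero polynomial in $\iota$, so we can fix $0<\iota\le\eta/\sqrt{N+1}$ with $\bM$ invertible. By (\ref{eq:normbd}), $\|\bM\|\le6\eta$. Every entry of $\bS_0$ is at most one, so $\|\bM\|_F\le4$.

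Put $\bH(E)=\bM^{-1}+\Lambda(\bM)+\bG(E)$. By (\ref{eq:fix}), $\Lambda(\bM)+\bG(E)=\diag(H-M^{-1},0)$. Moreover $\bM=\bT^T\diag(M,\Upsilon)\bT$, where $\bT=\left(\begin{smallmatrix}I&W\\0&I\end{smallmatrix}\right)$, $W=[\Phi^T\ \eta r]$ and $\Upsilon$ is a Schur complement. It follows that $\bH(E)=\bT^{-1}\diag(H,\Upsilon^{-1})\bT^{-T}$. So $\bH(E)$ is invertible exactly when $H$ is. In that case the $(3,4)$ block of its inverse is $\eta(\Phi w-\phi)$, and
\begin{equation}\label{eq:loss34}
\bS(\bH(E)^{-1})_{34}=\eta^2\cL(w).
\end{equation}

The surrogate enters through a Riccati equation. Let $\bJ$ be the $4\times4$ matrix with $\bJ_{12}=\bJ_{21}=1$ and all other entries zero. The upper left $2\times2$ block of $\bS_0\bJ$ is $S$. Hence $\bS_\tau=\sum_{j\ge0}\tau^j(\bS_0\bJ)^j\bS_0$ converges for $\tau\in[0,1]$, solves $\frac{d}{d\tau}\bS_\tau=\bS_\tau\bJ\bS_\tau$, and has entries
\[
(\bS_\tau)_{ll'}=(\bS_0)_{ll'}+\tau\big((\bS_0)_{l2},(\bS_0)_{l1}\big)(I-\tau S)^{-1}\big((\bS_0)_{1l'},(\bS_0)_{2l'}\big)^T .
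\]
The entries of $(I-\tau S)^{-1}$ are at most $1/(1-\tau)$, by the row sum bound. They are also at most $1/\Delta$, by monotonicity in $\tau$ and Cramer's rule. Set $\ell(\tau)=1/(1-\tau+\Delta)$ and write $|\cdot|$ for the largest absolute entry. With (\ref{eq:sur}) we obtain
\begin{equation}\label{eq:ric}
(\bS_1)_{34}=\eta^2\bar\cL,\qquad |\bS_\tau|\le10\ell(\tau),\qquad \tfrac12\le\ell\le D,\qquad \int_0^1\ell\le\log D .
\end{equation}
The last bound means that Gronwall's inequality with rate $C\ell$ costs a factor $D^C$. Since $D\ge2$, powers of $D$ also absorb absolute constants.

Let $E_\tau$, $0\le\tau\le1$, be a matrix of independent standard Brownian motions with $E_1=E$.

\begin{lemma}[Flow estimates]\label{lem:flow}
There is a constant $C_1$ with the following property. Let $\bN$ be deterministic, symmetric and invertible, and put $\epsilon_0=|\bS(\bN)-\bS_0|$. Let $x\ge1$ and $u$ satisfy $\|\bN\|<u\le1/x$ and $\epsilon_0+xu^2\le D^{-C_1}$. Define
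\[
\bR_\tau=\big(\bN^{-1}+\tau\Lambda(\bN)+\bG(E_\tau)\big)^{-1}
\]
up to the time $\tau_u=1\wedge\inf\{\tau:\|\bR_\tau\|=u\}$. With probability at least $1-Ce^{-x^2}$, for all $\tau\le\tau_u$,
\begin{enumerate}
\item[(i)] $\|\bR_\tau\|^4\le D^{C_1}\|\bN\|^2$;
\item[(ii)] if $\bN=\bM$, then $|\bS(\bR_\tau)_{34}-(\bS_\tau)_{34}|\le D^{C_1}xu^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
The constants $C$ below do not depend on $C_1$, which is chosen last. Write $\hat\bS=\bS(\bR_\tau)$ and $\bZ=\hat\bS-\bS_\tau$. Stop all processes at $\tau_u$, or earlier if $|\bZ|$ reaches one. Until then $\|\bR\|\le u$ and $\|\bR\|_F^2\le C\ell$.

Since $\sum_{ij}\bU_{ij}\bR\bU_{ij}=\Lambda(\bR)+\Pi_1\bR\Pi_2+\Pi_2\bR\Pi_1$, It\^o's formula gives
\[
d\bR=-\sum_{ij}\bR\bU_{ij}\bR\,dE_{ij}+\bR\bD\bR\,d\tau,\qquad \bD=\Lambda(\bR-\bN)+\Pi_1\bR\Pi_2+\Pi_2\bR\Pi_1 .
\]
We use the elementary bounds
\[
\sum_{ij}(\tr\bY\bU_{ij})^2\le2\|\bY\|_F^2,\qquad \sum_{ij}\|\bY\bU_{ij}\bY'\|_F^2\le2\|\bY\|_F^2\|\bY'\|_F^2 ,
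\]
valid for all matrices $\bY,\bY'$. A continuous martingale started at zero, with quadratic variation at most a constant $v$, stays within $x\sqrt{2v}$ of zero with probability at least $1-2e^{-x^2}$. We work on the event that this holds for each of the at most $19$ stopped martingales below.

\emph{Traces.} Let $z=\max_{l\le2}|\tr\Pi_l(\bR-\bN)|$, so that $\|\bD\|\le z+u$. The drift of $\tr\Pi_l\bR$ is at most $\|\bR\|_F^2\|\bD\|\le C\ell(z+u)$ in absolute value. Its quadratic variation rate is at most $2\|\bR\Pi_l\bR\|_F^2\le C\ell u^2$. Gronwall's inequality gives $z\le D^Cxu$, and hence
\begin{equation}\label{eq:Dbd}
\|\bD\|\le D^Cxu .
\end{equation}

\emph{Block norms.} The It\^o correction for $\hat\bS_{ll'}$ is
\[
\sum_{ij}\|\Pi_l\bR\bU_{ij}\bR\Pi_{l'}\|_F^2=(\hat\bS\bJ\hat\bS)_{ll'}+2\tr\big(\Pi_{l'}\bR\,(\Pi_1\bR\Pi_l\bR\Pi_2)\,\bR\Pi_{l'}\big).
\]
The remaining drift is $2\tr(\Pi_{l'}\bR\,(\Pi_l\bR\bD)\,\bR\Pi_{l'})$. By (\ref{eq:Dbd}),
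\begin{equation}\label{eq:Z}
d\bZ_{ll'}=(\bS_\tau\bJ\bZ+\bZ\bJ\hat\bS)_{ll'}\,d\tau+O\big(D^Cxu^2\|\bR\Pi_{l'}\|_F^2\big)\,d\tau+d{\cal N}_{ll'} .
\end{equation}
The martingale ${\cal N}_{ll'}$ has quadratic variation rate at most $8\|\bR\Pi_{l'}\bR\Pi_l\bR\|_F^2\le8u^4\|\bR\Pi_{l'}\|_F^2$. The first drift term is bounded by $C\ell|\bZ|$. Gronwall's inequality gives
\begin{equation}\label{eq:Zbd}
|\bZ|\le D^C(\epsilon_0+xu^2).
\end{equation}
For large $C_1$ the right side is at most $1/2$. So the processes are not stopped before $\tau_u$.

\emph{Proof of (ii).} The projection $\Pi_4$ has rank one. Therefore $\|\bR\Pi_4\|_F\le u$, $\hat\bS_{l4}\le u^2$ and $|{\cal N}_{l4}|\le Cxu^3$. With $\epsilon_0=0$, (\ref{eq:Z}) and (\ref{eq:Zbd}) show that the fourth column of $\bZ$ satisfies $|\bZ_{\cdot4}|\le C\int_0^\tau\ell\,|\bZ_{\cdot4}|+D^Cxu^3$. Gronwall's inequality gives (ii).

\emph{Proof of (i).} Let $Y=\tr\bR^4$. Its It\^o correction is at most $6\sum_{ij}\|\bR^2\bU_{ij}\bR\|_F^2\le12\|\bR\|_F^2Y$. Its remaining drift is $4\tr(\bR^5\bD)\le4u\|\bD\|Y\le Y$. Its quadratic variation rate is at most $32\|\bR^5\|_F^2\le32u^2Y^2$. Thus $\log Y$ has drift at most $C\ell$ and martingale part at most $8xu\le8$. It follows that
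\[
\|\bR_\tau\|^4\le Y_\tau\le D^CY_0\le D^C\|\bN\|^2\|\bN\|_F^2 .
\]
Since $\|\bN\|_F^2\le32$, this proves (i).
\end{proof}

\step{4) Checking the spectral gap:}
Part (i) bounds the resolvent only by $D^C\sqrt\eta$, whereas (ii) requires a bound of order $D^C\eta$. We obtain it by enclosing the flow between two shifted flows. For these we only need to know that they stay invertible.

\begin{lemma}[Spectral gap]\label{lem:gap}
There are constants $C_0,C_2$ with the following property. Let $x\ge1$, $x^2\eta\le D^{-C_0}$ and $\rho=D^{-C_2}/\eta$. With probability at least $1-Ce^{-x^2}$, none of the matrices
\[
\bH_\tau=\bM^{-1}+\tau\Lambda(\bM)+\bG(E_\tau),\qquad 0\le\tau\le1,
\]
has an eigenvalue in $[-\rho/2,\rho/2]$.
\end{lemma}

\begin{proof}
We choose $C_2$ large and then $C_0$ larger. Let $v=\rho(I+\bJ\bS_1){\bf1}\in\mR^4$, where ${\bf1}$ is the all-ones vector, and let $\bV=\sum_lv_l\Pi_l$. Then $v-\bJ\bS_0v=\rho{\bf1}$ and $\rho\le v_l\le41D\rho$. In particular $\|\bV\|\|\bM\|\le CD^{1-C_2}\le1/2$. The matrices $\bM_\pm=(\bM^{-1}\mp\bV)^{-1}$ therefore satisfy $\|\bM_\pm\|\le12\eta$ and
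\[
\bM_\pm-\bM=\pm\bM\bV\bM_\pm=\pm\bM\bV\bM+\bM\bV\bM_\pm\bV\bM .
\]
As $\|\bM\|_F\le4$, the first equality gives $|\bS(\bM_\pm)-\bS_0|\le CD^{1-C_2}\le D^{-C_1}/2$.

Apply Lemma \ref{lem:flow} to $\bN=\bM_\pm$ with $u=2(144D^{C_1}\eta^2)^{1/4}$. Its hypotheses hold for large $C_0$. By (i) the norm stays at most $u/2$, so it never reaches $u$. Hence, with the stated probability, both
\[
\bH^\pm_\tau=\bM_\pm^{-1}+\tau\Lambda(\bM_\pm)+\bG(E_\tau)
\]
are invertible throughout $[0,1]$. Also $\bM^{-1}+c\bV$ is invertible for $|c|\le1$. By continuity, every $\bH_\tau^\pm$ has the same number $j$ of positive eigenvalues as $\bM$.

Next,
\[
\bH^\pm_\tau=\bH_\tau\mp\big(\bV-\tau\Lambda(\bM\bV\bM)\big)+\tau\Lambda(\bM\bV\bM_\pm\bV\bM).
\]
Since $\Lambda(\bM\bV\bM)=\sum_l(\bJ\bS_0v)_l\Pi_l$, we have $\bV-\tau\Lambda(\bM\bV\bM)\succeq\rho I$. The last term has norm at most $\|\bM\|_F^2\|\bV\|^2\|\bM_\pm\|\le CD^{2-C_2}\rho\le\rho/2$. Therefore
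\[
\bH_\tau^++\tfrac\rho2I\preceq\bH_\tau\preceq\bH_\tau^--\tfrac\rho2I .
\]
So $j$ eigenvalues of $\bH_\tau$ exceed $\rho/2$, and all the others lie below $-\rho/2$.
\end{proof}

The four steps give our main result.

\begin{theorem}[Characterization of the FRM estimators for arbitrary factors]\label{thm:main}
There is an absolute constant $C$ such that the following holds. Consider (\ref{eq:model}) with Gaussian $E$, any $m,n,k,\Z,L,\y_0,\theta$ with $r\ne0$, and any $T,\Sigma\succ0$. Take the GLS, ridge or LS estimator and any loss $\cL$. Define $\Delta$, $\bar\cL$ and $\eta$ by (\ref{eq:S}) and (\ref{eq:eta}). If $x\ge1$ and $x^2\eta\le(\Delta/2)^C$, then with probability at least $1-Ce^{-x^2}$ the matrix $H$ is invertible and
\[
\left|\frac{\cL(w)}{\bar\cL}-1\right|\le\left(\frac2\Delta\right)^Cx\,\eta .
\]
\end{theorem}

\begin{proof}
Assume (\ref{eq:norm}). Apply Lemma \ref{lem:flow} with $\bN=\bM$ and $u=2/\rho=2D^{C_2}\eta$. Its hypotheses hold when $C$ is large. On the event of Lemma \ref{lem:gap} we have $\tau_u=1$ and $\bR_1=\bH(E)^{-1}$. Then (ii), (\ref{eq:loss34}) and (\ref{eq:ric}) give $\eta^2|\cL(w)-1|\le8D^{C_1+3C_2}x\eta^3$.
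\end{proof}

The order $\eta$ is optimal, and some power of $\Delta$ is needed. Take GLS with $F=0$, $T=I$, $\Sigma=I$, $\theta=0$ and $\cL=\|\hat\beta\|^2$. Then $\eta=n^{-1/2}$, $\Delta=1-m/n$ and $\bar\cL=\|\y\|^2/(n-m)$. On the other hand, $\cL=\y^T(EE^T)^{-1}\y$ has the law of $\|\y\|^2/\chi^2_{n-m+1}$. Its relative fluctuations are of order $\eta/\sqrt\Delta$. We have not optimized the power of $\Delta$.

\subsection{Excess risk under non-Gaussian noise}

We use the spectrum universality theorem of Brailovskaya and van Handel \cite[Section 2.2.1]{BvH24}. Let $Y=Y_0+\sum_iY_i$ be a self-adjoint $d\times d$ matrix, where $Y_0$ is deterministic and the $Y_i$ are independent, centered and self-adjoint, with $\|Y_i\|\le\varsigma$. Let $Y'$ be Gaussian with the same mean and covariance. Put $\sigma^2=\|\mE(Y-Y_0)^2\|$ and $\sigma_*^2=\sup_{\|v\|=\|v'\|=1}\mE|\langle v,(Y-Y_0)v'\rangle|^2$. Then for all $x\ge0$, with probability at least $1-de^{-x}$, the Hausdorff distance between the spectra of $Y$ and $Y'$ is at most
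\begin{equation}\label{eq:bvh}
C\big(\sigma_*x^{1/2}+\varsigma^{1/3}\sigma^{2/3}x^{2/3}+\varsigma x\big),
\end{equation}
with $C$ absolute. This bound does not involve $Y_0$, so it transfers Lemma \ref{lem:gap} for every factor matrix.

\begin{theorem}[Universality in the noise]\label{thm:univ}
Let $\epsilon>0$ and $\omega\ge1$. Suppose that the entries of $E$ are independent, with mean zero, variance one and $\mE|E_{ij}|^{4+\epsilon}\le\omega$. Suppose also that $\Delta\ge1/\omega$ and $\eta\le\omega/\sqrt N$. Then there is $C=C(\epsilon,\omega)$ such that, for $1\le x\le\sqrt N$,
\[
\mP\left(H\text{ is singular or }\left|\frac{\cL(w)}{\bar\cL}-1\right|>\frac x{\sqrt N}\right)\le\frac Cx+CN^{-\epsilon/4}.
\]
\end{theorem}

\begin{proof}
Constants now depend on $\epsilon$ and $\omega$. We may assume (\ref{eq:norm}), that $N$ is large, and that $\eta=\omega/\sqrt N$. Let $\psi(y)=\tanh\sqrt{y^2+\eta^2}$, so that $0\le\psi\le1$, $|\psi'|\le1$ and $|\psi''|\le C/\eta$. Put $f(E)=\psi(\cL(w)-1)$, with $f=1$ if $H$ is singular. For a standard Gaussian matrix $G$, integrating the tail bound in Theorem \ref{thm:main} gives $\mE f(G)\le C\eta$.

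\emph{Truncation.} Let $\vartheta=\sqrt N/\log^3N$. Using independent extra randomness for each entry, enlarge the event $\{|E_{ij}|>\vartheta\}$ to an event of probability exactly $\omega\vartheta^{-4-\epsilon}$. Conditionally on it, $E_{ij}$ has absolute $(4+\epsilon)$th moment at most $\vartheta^{4+\epsilon}$, hence second moment at most $\vartheta^2$. On this event replace $E_{ij}$ by its conditional mean plus or minus its conditional standard deviation, with a fair sign.

The resulting matrix $E'$ has independent entries with mean zero, variance one and fourth moment at most $C$, and they are bounded by $2\vartheta$. Moreover $\mP(E'\ne E)\le N^2\omega\vartheta^{-4-\epsilon}\le CN^{-\epsilon/4}$. The same construction with sixth moments gives $G'$ with $\mP(G'\ne G)\le15N^2\vartheta^{-6}\le C\eta$. Thus $\mE f(G')\le C\eta$. By Markov's inequality, it suffices to prove $|\mE f(E')-\mE f(G')|\le C\eta$.

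\emph{Interpolation.} Let each entry of $E^{(\tau)}$ be taken independently from $E'$ with probability $\tau$ and from $G'$ otherwise. Let $f_{ij}(v)$ and $\cL_{ij}(v)$ be the values of $f$ and $\cL$ when entry $(i,j)$ of $E^{(\tau)}$ is reset to $v$. Then
\begin{equation}\label{eq:swap}
\frac d{d\tau}\mE f(E^{(\tau)})=\sum_{ij}\mE\big[f_{ij}(\xi_{ij})-f_{ij}(\xi'_{ij})\big],
\end{equation}
where $\xi_{ij},\xi'_{ij}$ are copies of $E'_{ij},G'_{ij}$ independent of $E^{(\tau)}$.

Apply (\ref{eq:bvh}) to $\bH(E^{(\tau)})$ with $d=2N+2$, $\sigma^2\le N$, $\sigma_*\le2$, $\varsigma=2\vartheta$ and deviation parameter $10\log N$. The bound is $o(\sqrt N)$. By Lemma \ref{lem:gap}, $\bR=\bH(E^{(\tau)})^{-1}$ exists and satisfies $\|\bR\|\le C\eta$ outside an event of probability $CN^{-9}$. That event contributes at most $CN^{-7}$ to (\ref{eq:swap}). Fix $E^{(\tau)}$ outside it.

\emph{Changing one entry.} Let $\se_*$ be the unit vector of the fourth summand. The vectors $\w=\bR\se_*/\eta$ and $\w'=\bR\Pi_3\w/\eta$ have norm at most $C$. Put $\zeta_i=(\se_i^T\w)^2+(\se_i^T\w')^2$ and $\zeta'_j=(\sff_j^T\w)^2+(\sff_j^T\w')^2$, so that $\sum_i\zeta_i+\sum_j\zeta_j'\le C$.

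Write $\bU_{ij}=UJU^T$ with $U=[\se_i\ \sff_j]$ and $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. For $|v|\le2\vartheta$ let $h=v-E^{(\tau)}_{ij}$ and $\Theta(h)=hJ(I+hU^T\bR UJ)^{-1}$. Since $|h|\eta=o(1)$, we have $\|\Theta^{(l)}(h)\|\le C\eta^{l-1}$ for $0\le l\le3$. Also $\Theta(0)=0$ and $\Theta'(0)=J$. By (\ref{eq:loss34}) and the Woodbury identity,
\[
\cL_{ij}(v)=\|\Pi_3\w\|^2-2\eta(U^T\w')^T\Theta(h)U^T\w+\|\Pi_3\bR U\Theta(h)U^T\w\|^2 .
\]
Hence $|\cL_{ij}^{(l)}|\le C\eta^l(\zeta_i+\zeta_j')$ for $l=2,3$. As $J$ is off-diagonal, $|\cL_{ij}'|^2\le C\eta^2\zeta_i\zeta_j'$ at $h=0$. Consequently
\[
|\cL'_{ij}(v)|^2\le C\eta^2\zeta_i\zeta_j'+C\eta^4h^2(\zeta_i+\zeta_j').
\]
With $\Psi(v)=\cL_{ij}(v)-\cL_{ij}(0)$, Taylor's formula gives
\[
f_{ij}(v)=f_{ij}(0)+\psi'(\cL_{ij}(0)-1)\Psi(v)+O(\Psi(v)^2/\eta).
\]
In the term linear in $\Psi$, expand $\Psi$ to second order and use that $\xi_{ij}$ and $\xi'_{ij}$ share two moments. In the last term, use the bound on $\cL_{ij}'$ and the fourth moments. We obtain
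\[
\big|\mE_{\xi,\xi'}[f_{ij}(\xi_{ij})-f_{ij}(\xi_{ij}')]\big|\le C\eta\,\zeta_i\zeta_j'+C\eta^3\big(1+(E^{(\tau)}_{ij})^2\big)(\zeta_i+\zeta_j').
\]
The sum over $i,j$ is at most $C\eta+C\eta^3(N+\chi)$, where $\chi$ is the largest squared norm of a row or column of $E^{(\tau)}$. Each of these $N$ squared norms has mean at most $N$ and variance at most $CN$, so $\mE\chi\le N+\sqrt{CN^2}$. Thus (\ref{eq:swap}) is at most $C\eta$ in absolute value. Integration over $\tau$ finishes the proof.
\end{proof}

\subsection{Compact risk form and explicit rates}

Let $\beta^\circ=\theta+\Sigma^{-1/2}q^\circ$ and $\Gamma=\Sigma_{\Z}^{1/2}L\Sigma^{-1/2}$. By (\ref{eq:sur}), the prediction $\bar\cL$ for the excess risk is
\begin{equation}\label{eq:Rbar}
\boxed{\ \bar R=\|\Sigma_{\Z}^{1/2}(L\beta^\circ-\bar\beta)\|^2+s^2\big(1+\|\Gamma K\|_F^2\big)+t^2\|\Gamma Q\|_F^2 .\ }
\end{equation}
We now bound $\eta$ and $\Delta$. In doing so we choose $(a,b)$ and rescale $(\y_0,\theta,\bar\beta)$ so that $s=t=1$. Then $\|P\|_F,\|Q\|_F\le1$ and $\bar R\ge1$. For $(p,q)=M\xi$ with $\xi=(\xi_1,\xi_2)$, we have
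\begin{equation}\label{eq:Fq}
Fq=\xi_1-(A+\delta I)p,\qquad\text{and}\qquad \eta\le\|M\|+\sup_{\|\xi\|=1}\|\Gamma q\| .
\end{equation}

\begin{corollary}[Arbitrary dimensions]\label{cor:dim}
Let $T=I$, $k<m$ and $\Z^T\Z\succeq m\Sigma_{\Z}/\omega$ for some $\omega\ge1$. For every $n,\Sigma,L,\lambda$, Theorem \ref{thm:main} applies to $R/\bar R$ with
\[
\eta\le C\sqrt\omega\,\big((m-k)^{-1/2}+d_{\rm eff}^{-1/2}\big),\qquad d_{\rm eff}=\gamma^2\|Q\|_F^2 ,
\]
where $C$ is absolute.
\end{corollary}

\begin{proof}
The number $d_{\rm eff}$ does not depend on the choice of $(a,b)$. The largest eigenvalue of $P$ is $1/(a+\delta)$, with multiplicity at least $m-k$. So $\|P\|_F,\|Q\|_F\le1$ give $a+\delta\ge\sqrt{m-k}$ and $\gamma\ge\sqrt{d_{\rm eff}}$. This bounds $\|M\|$ by (\ref{eq:Mnorm}). By (\ref{eq:Mnorm}) and $\gamma\le m/(a+\delta)$, we also have $(a+\delta)^2\|K\|^2\le(a+\delta)/\gamma\le m/d_{\rm eff}$. Thus $\|Fq\|\le(2+\sqrt{m/d_{\rm eff}})\|\xi\|$ in (\ref{eq:Fq}). Finally, $\|\Gamma q\|\le\sqrt{\omega/m}\,\|Fq\|$.
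\end{proof}

In the proportional regime no condition on the fixed point remains.

\begin{corollary}[Proportional dimensions]\label{cor:prop}
Suppose that, for some $\omega>1$,
\begin{enumerate}
\item[(a)] $1/\omega\le m/n\le\omega$ and $k\le(1-1/\omega)\min\{m,n\}$;
\item[(b)] the eigenvalues of $T$ and $\Sigma$ lie in $[1/\omega,\omega]$;
\item[(c)] $0\le\lambda\le\omega$ and $\lambda+|1-m/n|\ge1/\omega$;
\item[(d)] $L^T\Sigma_{\Z}L\preceq\omega\,(I+L^T\Z^T\Z L/m)$.
\end{enumerate}
Then $\Delta\ge1/C$ and $\eta\le C/\sqrt N$, with $C=C(\omega)$. In particular, under the moment condition of Theorem \ref{thm:univ},
\[
R=\big(1+O_{\mP}(m^{-1/2})\big)\bar R,
\]
uniformly over all $\Z,L,\y_0,\theta,\bar\beta$ satisfying these conditions. For Gaussian $E$ and $m\ge C$, also $\mE|R/\bar R-1|\le Cm^{-1/2}$. The same statements hold, without (d), for $\|\hat\beta\|^2$ and for the ridge and LS training errors.
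\end{corollary}

Condition (d) says that a direction which is very strong at test time is present in training. It holds for \emph{every} $\Z$ if $\|L^T\Sigma_{\Z}L\|\le\omega$, and for \emph{every} $L$ if $\Z^T\Z\succeq m\Sigma_{\Z}/\omega$.

\begin{proof}
Implied constants depend on $\omega$. We have $\|P\|\le\omega/(a+\delta)$. Since $F$ has rank at most $k$, at least $m-k$ eigenvalues of $P$ are at least $1/(\omega(a+\delta))$. The same reasoning applies to $Q$, so
\[
\gamma\asymp\frac m{a+\delta},\quad \|P\|_F\asymp\frac{\sqrt m}{a+\delta},\qquad \delta\asymp\frac m{b+\gamma},\quad \|Q\|_F\asymp\frac{\sqrt m}{b+\gamma}.
\]
From $\|P\|_F,\|Q\|_F\le1$ we get $a+\delta\gtrsim\sqrt m$ and $b+\gamma\gtrsim\sqrt m$. Also $(a+\delta)(b+\gamma)\le m\lambda+\gamma(a+\delta)+\delta(b+\gamma)\lesssim m$. Hence $a+\delta$, $b+\gamma$, $\gamma$ and $\delta$ are all of order $\sqrt m$, and $\|P\|_F\asymp\|Q\|_F\asymp1$.

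By (\ref{eq:Mnorm}), $\|M\|\lesssim m^{-1/2}$, and so $\|Fq\|\lesssim\|\xi\|$ in (\ref{eq:Fq}). By (b) and (d), $\|\Gamma q\|^2\lesssim\|q\|^2+\|Fq\|^2/m$. Thus $\eta\lesssim m^{-1/2}$ for the risk. For the other two losses the bound on $\|M\|$ suffices, because their predicted values are at least $\|Q\|_F^2/\omega$ and $a^2/\omega$.

By (c), either $\lambda\gtrsim1$ or $|m-n|\gtrsim m$. In the first case $ab=m\lambda$ gives $a\asymp b\asymp\sqrt m$. In the second, (\ref{eq:trace}) gives $b\asymp\sqrt m$ if $n>m$ and $a\asymp\sqrt m$ if $m>n$. Since $\pi_1\asymp a/\sqrt m$ and $\pi_2\asymp b/\sqrt m$, (\ref{eq:Delta}) gives $\Delta\gtrsim1$.

For the expectation assume (\ref{eq:norm}). Theorem \ref{thm:main} applies for $x\lesssim m^{1/4}$. By integration and the Cauchy--Schwarz inequality, it suffices to show $\mE\cL(w)^2\le m^C$. Let $\Xi=H-M^{-1}$, so that $\|\Xi\|\lesssim\sqrt m+\|E\|$. Since $w-w^\circ=-M\Xi(I-H^{-1}\Xi)w^\circ$, (\ref{eq:normbd}) reduces the claim to $\mE\|H^{-1}\|^8\le m^C$.

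If $a\asymp b\asymp\sqrt m$, this follows from the argument for (\ref{eq:Mnorm}). Suppose instead that $n-m\gtrsim m$, and put $Y=F+E$. The blocks $\hat P,\hat K,-\hat Q$ of $H^{-1}$ satisfy $0\preceq\hat P\preceq\|B\|(YY^T)^{-1}$, $\hat K^TB\hat K\preceq\hat P$ and $0\preceq\hat Q\preceq B^{-1}$. Each diagonal entry of $(YY^T)^{-1}$ is the inverse squared distance from a row of $Y$ to the span of the other rows. Given those rows, the squared distance is a noncentral $\chi^2_{n-m+1}$ variable. It dominates a central one, so its eighth negative moment is bounded. The case $m-n\gtrsim m$ is symmetric.
\end{proof}

\section{An analytical connection with the Gaussian FRM}

In \cite{Sto24}, the rows of $\Z$ and $\bar E$ are independent centered Gaussian vectors with covariances $\Sigma_{\Z}$ and $\Sigma_{\bar E}\succ0$. The response is $\y=\Z\bar\beta+\e$, with independent $\e\sim N(0,\Sigma_{\e})$. Following the reduction to an LRM in \cite[Section 4]{Sto24}, set
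\[
\Sigma=L^T\Sigma_{\Z}L+\Sigma_{\bar E},\quad \theta=\Sigma^{-1}L^T\Sigma_{\Z}\bar\beta,\quad R_0=\bar\beta^T\Sigma_{\Z}\bar\beta-\theta^T\Sigma\theta,\quad \y_0=\y-X\theta .
\]
The vector $\y_0$ is jointly Gaussian with $X$ and uncorrelated with it, hence independent of it. Given $\y_0$, the data follow (\ref{eq:model}) with $T=I$ and no factor term. The FRM risk is $R=R_0+\|q\|^2$.

Take $(a,b)=(0,1)$ for GLS and $(a,b)=(m,\lambda)$ otherwise. Then $K=0$, $P=(\gamma/m)I$ and $Q=\Sigma(bI+\gamma\Sigma)^{-1}$, and (\ref{eq:fix}) reads $\gamma\tr Q=m-a\gamma$. This is the equation for $\hat\gamma$ in \cite{Sto24}. With $\alpha=m/n$ put
\[
a_1=R_0+b^2\theta^T\Sigma(bI+\gamma\Sigma)^{-2}\theta=R_0+\|q^\circ\|^2,\qquad \alpha a_2=\frac{\gamma^2}m\|Q\|_F^2=1-\Delta .
\]
Expanding $b^2(bI+\gamma\Sigma)^{-2}=(I-\gamma Q)^2$ shows that these are the finite-$n$ versions of the constants $a_1,a_2$ of \cite{Sto24}, called $a_{1,r},a_{2,r}$ for ridge and LS.

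\begin{corollary}[Gaussian factors]\label{cor:gauss}
Let $\hat\sigma^2=\|\y_0\|^2/m-R_0$. There is an absolute constant $C$ such that, if $x\ge1$ and $x^2\le D^{-C}\sqrt{m\alpha a_2}$, then with probability at least $1-Ce^{-x^2}$,
\[
|R-\bar R|\le\frac{D^Cx}{\sqrt{m\alpha a_2}}\,(\bar R-R_0),\qquad\text{where}\quad \bar R=\frac{a_1+\alpha\hat\sigma^2a_2}{1-\alpha a_2},\quad D=\frac2{1-\alpha a_2}.
\]
\end{corollary}

\begin{proof}
By (\ref{eq:sur}), $s^2=(\|q^\circ\|^2+\alpha a_2\|\y_0\|^2/m)/\Delta=\bar R-R_0$. Apply Theorem \ref{thm:main} to the loss $\|q\|^2$, using Corollary \ref{cor:dim} with $k=0$ and $d_{\rm eff}=m\alpha a_2\le m$.
\end{proof}

If $R_0$ and $\|\Sigma_{\e}\|$ are bounded, then $\hat\sigma^2=\tr\Sigma_{\e}/m+O_{\mP}(m^{-1/2})$. So the risk limits of \cite{Sto24} follow, in probability, whenever $\alpha a_2$ stays away from $0$ and $1$. If the spectrum of $\Sigma$ stays in a compact subset of $(0,\infty)$, Corollary \ref{cor:prop} gives convergence of the expectations as well.

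\section{An uncorrelated setup and numerical values}\label{sec:uncorr}

\subsection{When the Gaussian formulas hold}

Consider GLS in the setup of \cite[Section 5.2]{Sto24}. Thus $T$, $\Sigma$ and $\Sigma_{\Z}$ are identity matrices, $LL^T=c_LI$, $\theta=0$, $\|\bar\beta\|=1$ and $\y=\Z\bar\beta+\e$, with $\e\sim N(0,\sigma^2I)$ independent of $E$. Let $m/n\to\alpha\in(0,1)$ and $k/m\to\kappa\in(0,1)$. We allow any deterministic sequence $\Z$, and any $E$ satisfying the moment condition of Theorem \ref{thm:univ}. Corollary \ref{cor:prop} applies conditionally on $\e$.

Take $(a,b)=(0,1)$, $\varrho=\delta(1+\gamma)$ and $\Omega=(F^TF+\varrho I)^{-1}$. Then $Q=\delta\Omega$, $K=\Omega F^T$ and $P=(1+\gamma)(FF^T+\varrho I)^{-1}$. Equations (\ref{eq:fix}) and (\ref{eq:trace}) give $\tr\Omega=1$ and $\delta=n-m$. Hence $1-\|K\|_F^2=\varrho\tr\Omega^2$ and $\Delta=(n-m)\tr\Omega^2$. Solving (\ref{eq:sur}) gives
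\[
\beta^\circ=\Omega F^T\y,\qquad s^2=\frac{\varrho\,\y^T(FF^T+\varrho I)^{-1}\y}{n-m},\qquad \Cov\tilde q=s^2\Omega-\|\beta^\circ\|^2\frac{\Omega^2}{\tr\Omega^2}.
\]
The prediction for $\|\hat\beta\|^2$ is $s^2$, and $\bar R=\|L\beta^\circ-\bar\beta\|^2+s^2+\tr(L\Cov(\tilde q)L^T)$.

Let $\mu_n$ be the eigenvalue distribution of $\hat\Sigma=\Z^T\Z/m$, and let $\mu_n'$ be its spectral measure at $\bar\beta$. Pass to a subsequence along which they converge weakly on the compact space $[0,\infty]$, to $\mu$ and $\mu'$. Denote integration against these limits by $\langle\cdot\rangle$ and $\langle\cdot\rangle'$. With $z=\varrho/(mc_L)$ and $h(x)=z/(x+z)$ we have $c_L\|\beta^\circ\|^2=\|L\beta^\circ\|^2$ and, for $l=1,2$,
\[
\varrho^lL\Omega^lL^T=c_Lh(\hat\Sigma)^l,\qquad \varrho^l\tr\Omega^l=n-k+\tr h(\hat\Sigma)^l,\qquad L\beta^\circ=\bar\beta-h(\hat\Sigma)\bar\beta+\frac{h(\hat\Sigma)\Z^T\e}{mz}.
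\]
The equation $\tr\Omega=1$ shows that $z$ converges to the unique positive root of
\begin{equation}\label{eq:z}
c_Lz=1/\alpha-\kappa+\kappa\langle h\rangle .
\end{equation}
The functions $h(x)$ and $xh(x)$ are bounded, so the linear and quadratic forms in $\e$ that enter $s^2$ and $\bar R$ have variance $O(1/m)$. Writing $v=\sigma^2\kappa\langle h(1-h)\rangle/z$, we obtain the limits in probability
\begin{align}
\|\hat\beta\|^2&\to\xi=\frac\alpha{1-\alpha}\Big(z\langle1-h\rangle'+\sigma^2\big(1-\kappa+\kappa\langle h\rangle\big)\Big),\label{eq:xi}\\
R&\to\langle h^2\rangle'+v+\xi\Big(1+\frac{\kappa\langle h\rangle}z\Big)-\frac{\kappa\langle h^2\rangle\big(\langle(1-h)^2\rangle'+v\big)}{1/\alpha-\kappa+\kappa\langle h^2\rangle}.\label{eq:Rlim}
\end{align}

\begin{theorem}[Scope of the Gaussian formulas]\label{thm:iff}
In this setup the following are equivalent.
\begin{enumerate}
\item[(i)] For all $c_L,\sigma>0$, both $\|\hat\beta\|^2$ and $R$ converge in probability to their limits for standard Gaussian factors, which are given in \cite[Theorem 2]{Sto24}.
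\item[(ii)] Both $\mu_n$ and $\mu'_n$ converge weakly to the Marchenko--Pastur law ${\rm MP}_\kappa$ with ratio $\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
For Gaussian factors (ii) holds in probability, by the Marchenko--Pastur theorem and rotational invariance. So the Gaussian limits are (\ref{eq:xi}) and (\ref{eq:Rlim}) with $\mu=\mu'={\rm MP}_\kappa$, and (ii) implies (i).

Assume (i) and take any subsequential limits $\mu,\mu'$. By (\ref{eq:z}), the coefficient of $\sigma^2$ in (\ref{eq:xi}) is $\frac\alpha{1-\alpha}(1-1/\alpha+c_Lz)$. Hence $z$ has its Gaussian value for every $c_L$. As $c_L$ ranges over $(0,\infty)$, so does $z$. Equation (\ref{eq:z}) and the constant term of (\ref{eq:xi}) now show that $\langle h\rangle$ and $\langle h\rangle'$ have their ${\rm MP}_\kappa$ values for all $z>0$. Uniqueness of Stieltjes transforms gives $\mu=\mu'={\rm MP}_\kappa$.
\end{proof}

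As a numerical check, take $1/\alpha=3$, $\kappa=0.5$, $\sigma^2=0.2$ and $c_L=24$. With $\mu=\mu'={\rm MP}_\kappa$, the limits (\ref{eq:xi}) and (\ref{eq:Rlim}) equal $0.1031$ and $0.3205$. These agree with \cite[Table 1]{Sto24}. Under the common normalization $\Z^T\Z=mI$, both measures are the unit mass at $1$, and the limits are $0.1028$ and $0.2385$. These numbers are evaluations of the formulas, not simulations.

\subsection{A high SNR regime}

Suppose that $\mu$ and $\mu'$ are supported away from zero, and let $c_L\to\infty$. Then $z\to0$, and (\ref{eq:Rlim}) tends to
\[
\sigma^2\left(\frac{1-\alpha\kappa}{1-\alpha}\big(1+\kappa\langle1/x\rangle\big)-1\right).
\]
For example, let each factor vector independently be $N(0,I/\varpi)$ with probability $\varpi\in(\kappa,1]$, and zero otherwise. These vectors are independent, isotropic and sub-Gaussian. Here $\mu=\mu'={\rm MP}_{\kappa/\varpi}$, so $\langle1/x\rangle=\varpi/(\varpi-\kappa)$. The Gaussian formula is the case $\varpi=1$. As $\varpi\downarrow\kappa$, it underestimates the risk by an arbitrarily large factor, although every covariance in the model stays the same.

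\section{Conclusion}

We determined the excess risk of the GLS, ridge and LS estimators in factor regression without a statistical model for the factors or the responses. Formula (\ref{eq:Rbar}) holds in relative error at finite sample size, and in the proportional regime it is universal in the idiosyncratic noise. It contains the Gaussian factor formulas, and it shows that the risk depends on more than the covariance of the factors.

Three limitations remain. The power of $\Delta$ in Theorem \ref{thm:main} is not sharp, so the immediate neighborhood of an interpolation peak is not covered. Theorem \ref{thm:univ}, unlike Theorem \ref{thm:main}, is not dimension-free. Finally, the noise must have a separable covariance and be independent of the factors.

\end{document}
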